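\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}^{(n)}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\bf A short proof of the stationary heavy traffic limit\\ for the multi-level single server queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kobayashi, Miyazawa and Sakuma \cite{KMS25} found the heavy traffic limit of the stationary queue length distribution of the multi-level queue. This is a single server queue driven by two renewal processes whose speeds are step functions of the queue length.

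We give a short and self-contained proof of their theorem in its original setting: stationary queues with finitely many levels, finite variances, and a negative limiting drift above the top level. A Taylor expansion gives a one-sided version of the stationary equation of the limiting diffusion. A first order linear differential equation then turns this inequality into weak convergence. No Palm distribution, transform or separate tightness argument is needed.

A small addition extends the proof to bounded, piecewise continuous limiting drift and variance. This requires that they are approached uniformly, that the variance is bounded away from zero, and that the upper limit of the drift at infinity is negative.
\end{abstract}

\noindent{\bf Keywords:} multi-level queue, stationary distribution, heavy traffic, basic adjoint relationship, Poisson equation, discontinuous coefficients.

\section{Introduction}
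\label{sec:intro}

Atar and Miyazawa \cite{AM} introduced the multi-level queue, in which finitely many levels cut the half line into intervals, and the interval containing the queue length sets the speeds of arrivals and service. They showed that its queue length process converges in heavy traffic to a reflected diffusion with discontinuous coefficients. The stationary distribution of that diffusion was computed by Miyazawa \cite{M24}. Kobayashi, Miyazawa and Sakuma \cite[Theorem 3.1]{KMS25} then proved that the scaled stationary distributions of the queues converge to it. The purpose of this paper is to give a simpler proof of the last result.

We know of two earlier proofs. Both start from the stationary equation of the queue, called the basic adjoint relationship (BAR), and both build on the analysis of a two-level queue in \cite{M23}. The proof in \cite{KMS25} uses exponential test functions with a different exponent on each interval. These functions jump at the levels, so most of the work goes into expanding Palm expectations of residual times at each level and relating them to each other. The later paper \cite{KMS26} of the same authors treats more general speeds under finite third moments. It proves tightness, identifies the limit when every vague subsequential limit has a density, and verifies this density condition for the multi-level queue.

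We also start from the BAR, but make two changes. First, our test function does not involve the levels, and its mean jumps are negligible uniformly in the state. Hence we never need to know what arrivals and departures see. Second, we ask only for an inequality. If $\cA$ is the generator of the limiting diffusion, we show that the stationary mean of $\cA f$ is asymptotically nonpositive for sufficiently regular $f$ with $f'(0)>0$. It is then enough to solve $\cA f\ge g-\delta$, in place of the Poisson equation $\cA f=g$, for a centered indicator $g$ and for its negative. The inequality has a regular solution although the coefficients jump, because $f''$ may be rounded upward near each discontinuity. As a result, we do not have to estimate the mass near the levels, at the empty state, or near infinity.

The ingredients have earlier sources. Compensating the queue length by the residual times is taken from the work of Braverman and Scully \cite{BS24,BS25} on Stein's method with general clocks. It is closely related to the decomposition of Daley and Miyazawa \cite{DM} used in \cite{AM}. Truncating the residual times is standard in the BAR approach \cite{BDM}, and adding a small corrector is the perturbed test function method \cite{Kushner}. The Poisson equation is a common tool for steady-state approximation (e.g., see \cite{HG,BS24}). Drift inequalities are used to bound stationary means in \cite{GZ}, and inequalities for test functions with a signed boundary derivative characterize stationary reflected diffusions in \cite{KR}. Our contribution is to combine these ideas so that the discontinuities need no probabilistic analysis. No result of the cited papers is used in the proofs.

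Section~\ref{sec:prelim} describes the model and proves the form of the BAR that we need. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. Section~\ref{sec:concluding} discusses the more general speeds of \cite{KMS26}.

\section{Preliminaries and assumptions}
\label{sec:prelim}

We keep the notation of \cite{KMS25} where possible. Let $\R_+=[0,\infty)$, $\Z_+=\{0,1,\ldots\}$ and $J_k=\{1,\ldots,k\}$. We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$, and $\|\cdot\|$ is the supremum norm.

\subsection{Sequence of multi-level queues}
\label{sec:model}

Fix $K\ge2$. The $n$-th queue has levels $0<\ell^{(n)}_1<\cdots<\ell^{(n)}_{K-1}$ and level sets
\[
 S^{(n)}_1=[0,\ell^{(n)}_1],\qquad S^{(n)}_i=(\ell^{(n)}_{i-1},\ell^{(n)}_i]\quad(1<i<K),\qquad S^{(n)}_K=(\ell^{(n)}_{K-1},\infty).
\]
Given constants $\lambda^{(n)}_i,\mu^{(n)}_i>0$, its arrival and service speeds at queue length $q$ are
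\[
 \lambda^{(n)}(q)=\lambda^{(n)}_i,\qquad \mu^{(n)}(q)=\mu^{(n)}_i1(q\ge1),\qquad q\in\Z_+\cap S^{(n)}_i .
\]

The queue is described by a right-continuous Markov process
\[
 X^{(n)}(t)=(L^{(n)}(t),R^{(n)}_e(t),R^{(n)}_d(t))\in\Z_+\times(0,\infty)^2,\qquad t\ge0 .
\]
Here $L^{(n)}(t)$ is the queue length. The residual times $R^{(n)}_e(t)$ and $R^{(n)}_d(t)$ decrease at rates $\lambda^{(n)}(L^{(n)}(t))$ and $\mu^{(n)}(L^{(n)}(t))$, respectively. An arrival occurs when the first reaches $0$, and a departure occurs when the second does. The $j$-th arrival and the $j$-th departure change the state by
\[
 (q,0,v)\to(q+1,T_A(j),v)\qquad\text{and}\qquad(q,u,0)\to(q-1,u,T_S(j)),
\]
respectively. If they coincide, the arrival is carried out first. We assume the following.
\begin{itemize}
\item[(2.a)] $\{T_A(j);j\ge1\}$ and $\{T_S(j);j\ge1\}$ are i.i.d.\ copies of positive random variables $T_A$ and $T_S$, which do not depend on $n$. The two sequences and $X^{(n)}(0)$ are independent.
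\item[(2.b)] $\E[T_A]=\E[T_S]=1$, and the variances satisfy $0<\sigma_A^2+\sigma_S^2<\infty$.
\end{itemize}

\subsection{Heavy traffic assumptions}
\label{sec:HT}

As $n\to\infty$, we assume the following conditions. They are implied by those with the same labels in \cite{KMS25}.
\begin{itemize}
\item[(2.c)] $\lambda^{(n)}_i\to\lambda_i\in(0,\infty)$ and $\mu^{(n)}_i\to\mu_i\in(0,\infty)$ for $i\in J_K$.
\item[(2.d)] $n^{1/2}(\lambda^{(n)}_i-\mu^{(n)}_i)\to b_i\in\R$ for $i\in J_K$.
\item[(2.e)] $n^{-1/2}\ell^{(n)}_i\to\ell_i$ for $i\in J_{K-1}$, where $0=\ell_0<\ell_1<\cdots<\ell_{K-1}<\infty$.
\end{itemize}
Define $S_1,\ldots,S_K$ from the $\ell_i$ in the same way as the $S^{(n)}_i$ from the $\ell^{(n)}_i$. The limiting drift and variance are the step functions
\[
 b(x)=b_i,\qquad \sigma^2(x)=\sigma_i^2\equiv\lambda_i\sigma_A^2+\mu_i\sigma_S^2>0,\qquad x\in S_i .
\]

\subsection{Stationary framework}
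\label{sec:stationary}

Our last assumption concerns stability.
\begin{itemize}
\item[(2.f)] $b_K<0$, and $X^{(n)}(\cdot)$ has a stationary distribution for each $n$.
\end{itemize}
In \cite{KMS25}, too, the existence of a stationary distribution belongs to the setting of the theorem, where it is taken to follow from the assumption $\lambda^{(n)}_K<\mu^{(n)}_K$. We do not need uniqueness. We start $X^{(n)}(\cdot)$ from any stationary distribution, and write $X^{(n)}=(L^{(n)},R^{(n)}_e,R^{(n)}_d)$ for $X^{(n)}(0)$.

Call $F:\Z_+\times\R_+^2\to\R$ a \emph{test function} if it is Lipschitz and the right derivative
\[
 \cH F(q,u,v)=\frac{d^+}{dt}F\big(q,\,u-\lambda^{(n)}(q)t,\,v-\mu^{(n)}(q)t\big)\Big|_{t=0}
\]
exists for all $q\in\Z_+$ and $u,v>0$. Its mean jumps at an arrival and at a departure are
\begin{align*}
 \cJ_eF(q,v)&=\E[F(q+1,T_A,v)]-F(q,0,v), && q\ge0,\ v\ge0,\\
 \cJ_dF(q,u)&=\E[F(q-1,u,T_S)]-F(q,u,0), && q\ge1,\ u\ge0.
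\end{align*}
The following weak form of the BAR is all that we use.

\begin{lemma}
\label{lem:BAR}
There is a constant $\kappa$ such that, for all $n$ and all test functions $F$,
\[
 \big|\E[\cH F(X^{(n)})]\big|\le\kappa\,(\|\cJ_eF\|+\|\cJ_dF\|).
\]
\end{lemma}

\begin{proof}
Let $t_{e,j}$ and $t_{d,j}$ be the times of the $j$-th arrival and the $j$-th departure, and let $D_{e,j}$ and $D_{d,j}$ be the changes of $F$ that they cause. By (2.c), all speeds are bounded by a constant $s$. If $t_{e,j}\le1$, then $T_A(1)+\cdots+T_A(j-1)\le s$. Hence $\PP[t_{e,j}\le1]\le e^s(\E[e^{-T_A}])^{j-1}$, and likewise for departures. So the sums $\sum_j\PP[t_{e,j}\le1]$ and $\sum_j\PP[t_{d,j}\le1]$ are bounded by some $\kappa<\infty$ independent of $n$. Along almost every path,
\begin{align}
\label{eq:path}
 F(X^{(n)}(1))-F(X^{(n)}(0))&=\int_0^1\cH F(X^{(n)}(t))\,dt\nonumber\\
 &\quad+\sum_{j\ge1}D_{e,j}1(t_{e,j}\le1)+\sum_{j\ge1}D_{d,j}1(t_{d,j}\le1).
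\end{align}
The integral is bounded and has mean $\E[\cH F(X^{(n)})]$. The variable $T_A(j)$ is independent of the pair formed by $t_{e,j}$ and the state that the $j$-th arrival finds, and $|D_{e,j}|$ is at most a constant times $1+T_A(j)$. Thus the first sum is integrable, and conditioning on this pair shows that its mean is at most $\kappa\|\cJ_eF\|$ in absolute value. The same argument applies to the second sum.

The left side of \eqref{eq:path} is therefore an integrable difference $U-V$ of two identically distributed random variables. If $U$ and $V$ are truncated to $[-m,m]$, their difference has mean $0$ and is dominated by $|U-V|$. Letting $m\to\infty$ gives $\E[U-V]=0$, which proves the lemma.
\end{proof}

\section{Main result}
\label{sec:main}

Let $\nu^{(n)}$ be the distribution of $n^{-1/2}L^{(n)}$. For $i\in J_K$, let $d^{(n)}_i=\PP[L^{(n)}\in S^{(n)}_i]$, and let $\nu^{(n)}_i$ be the conditional distribution of $n^{-1/2}L^{(n)}$ given $L^{(n)}\in S^{(n)}_i$ (the null measure if $d^{(n)}_i=0$).

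To describe the limits, put $\beta_i=2b_i/\sigma_i^2$ for $i\in J_K$, and $\xi_j=\prod_{i=1}^je^{\beta_i(\ell_i-\ell_{i-1})}$ for $0\le j<K$, so that $\xi_0=1$. Define
\[
 c_i=\begin{cases}
 2\sigma_i^{-2}(\ell_{i-1}-\ell_i)\xi_{i-1}, & i<K,\ b_i=0,\\
 b_i^{-1}(1-e^{\beta_i(\ell_i-\ell_{i-1})})\xi_{i-1}, & i<K,\ b_i\ne0,\\
 b_K^{-1}\xi_{K-1}, & i=K,
 \end{cases}
 \qquad\quad d_i=\frac{c_i}{c_1+\cdots+c_K}.
\]
All $c_i$ are negative, so all $d_i$ are positive. Let $h_i$ be the probability density that vanishes off $S_i$ and is given for $x\in S_i$ by
\[
 h_i(x)=\begin{cases}
 (\ell_i-\ell_{i-1})^{-1}, & i<K,\ b_i=0,\\
 \beta_ie^{\beta_i(x-\ell_{i-1})}/(e^{\beta_i(\ell_i-\ell_{i-1})}-1), & i<K,\ b_i\ne0,\\
 -\beta_Ke^{\beta_K(x-\ell_{K-1})}, & i=K.
 \end{cases}
\]

\begin{theorem}[Theorem 3.1 of \cite{KMS25}]
\label{thr:main}
Assume (2.a)--(2.f). Let $\nu_i$ have density $h_i$, and let $\nu$ have density $h=\sum_{i=1}^Kd_ih_i$. Then, as $n\to\infty$,
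\[
 \nu^{(n)}\Rightarrow\nu,\qquad\text{and}\qquad \nu^{(n)}_i\Rightarrow\nu_i,\quad d^{(n)}_i\to d_i\quad\text{for } i\in J_K,
\]
where $\Rightarrow$ denotes weak convergence.
\end{theorem}

\begin{remark}
\label{rem:density}
We work with the compact form of $h$ noted in \cite{KMS25,M24}:
\begin{equation}
\label{eq:h}
 h(x)=\frac{p(x)}{\int_0^\infty p(y)\,dy},\qquad p(x)=\frac{2e^{B(x)}}{\sigma^2(x)},\qquad B(x)=\int_0^x\frac{2b(y)}{\sigma^2(y)}\,dy .
\end{equation}
Indeed, on $S_i$ we have $p(x)=2\sigma_i^{-2}\xi_{i-1}e^{\beta_i(x-\ell_{i-1})}=-c_ih_i(x)$.
\end{remark}

\section{Proof of Theorem \ref{thr:main}}
\label{sec:proof}

Section~\ref{sec:basic} aligns the levels and fixes a truncation. Section~\ref{sec:expansion} proves an asymptotic inequality for the operator
\[
 \cA f(x)=b(x)f'(x)+\tfrac12\sigma^2(x)f''(x),\qquad x\in\R_+,
\]
and Section~\ref{sec:computing} derives the theorem from it. We write $\eps=n^{-1/2}$. In this section, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ and are \emph{uniform in the state} $(q,u,v)$.

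\subsection{Basic facts}
\label{sec:basic}

Let $y_n$ be the continuous function on $\R_+$ that is linear on each $S^{(n)}_i$, has slope $\eps$ on $S^{(n)}_K$, and satisfies $y_n(0)=0$ and $y_n(\ell^{(n)}_i)=\ell_i$ for $i\in J_{K-1}$. By (2.e),
\begin{equation}
\label{eq:align}
 q\in S^{(n)}_i\iff y_n(q)\in S_i,\qquad |y_n(q)-\eps q|\le\max_{j\in J_{K-1}}|\ell_j-\eps\ell^{(n)}_j|=o(1).
\end{equation}
We study $Y^{(n)}=y_n(L^{(n)})$ in place of $\eps L^{(n)}$.

Next we choose a truncation level $M=M_n\ge1$ such that
\begin{equation}
\label{eq:M}
 M\to\infty,\qquad \eps M\to0,\qquad \E[(T_A-M)^+]+\E[(T_S-M)^+]=o(\eps).
\end{equation}
For this, note that $\eta(x)=\E[T_A^21(T_A>x)]+\E[T_S^21(T_S>x)]$ decreases to $0$ by (2.b). Take $M=a_n/\eps$ with $a_n=\eps^{1/2}+\eta(\eps^{-1/2})^{1/2}\to0$. Then $M\ge\eps^{-1/2}$, and the sum in \eqref{eq:M} is at most $\eta(M)/M\le\eps a_n$.

Finally, let
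\[
 r(q,u,v)=\lambda^{(n)}(q)1(u>M)+\mu^{(n)}(q)1(v>M).
\]
The test function $G=(u-M)^++(v-M)^+$ has $\cH G=-r$, and its mean jumps are the two expectations in \eqref{eq:M}. Hence Lemma~\ref{lem:BAR} gives
\begin{equation}
\label{eq:r}
 \E[r(X^{(n)})]=o(\eps).
\end{equation}

\subsection{Asymptotic expansions}
\label{sec:expansion}

Let $\cC$ be the set of all $f\in C^2(\R)$ such that $f'$ and $f''$ are bounded, $f''$ is Lipschitz, and $f'(0)>0$.

\begin{lemma}
\label{lem:ineq}
For every $f\in\cC$, we have $\displaystyle\limsup_{n\to\infty}\E[\cA f(Y^{(n)})]\le0$.
\end{lemma}

\begin{proof}
Write $\hat u=u\wedge M$, $\hat v=v\wedge M$ and $z=\eps(q-\hat u+\hat v)$, so that $|z-\eps q|\le\eps M=o(1)$. We apply Lemma~\ref{lem:BAR} to the test function
\begin{equation}
\label{eq:F}
 F(q,u,v)=f(z)-\frac{\eps^2}2f''(\eps q)\,(\sigma_A^2\hat u+\sigma_S^2\hat v).
\end{equation}
Its second term is chosen to cancel the mean jumps of the first.

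\emph{Jumps.} An arrival at the state $(q,0,v)$ adds $\eps\zeta$ to $z$, where $\zeta=1-(T_A\wedge M)$. By \eqref{eq:M} and $|\zeta|\le M\wedge|1-T_A|$,
\[
 \E[\zeta]=\E[(T_A-M)^+]=o(\eps),\qquad \E[\zeta^2]\to\sigma_A^2,\qquad \eps\E[|\zeta|^3]\le\eps M\sigma_A^2\to0 .
\]
By Taylor's formula, the mean change of the first term of \eqref{eq:F} is
\[
 \eps f'(z)\E[\zeta]+\frac{\eps^2}2f''(z)\E[\zeta^2]+O(\eps^3\E[|\zeta|^3])=\frac{\eps^2}2\sigma_A^2f''(\eps q)+o(\eps^2).
\]
Since $f''$ is Lipschitz and $\eps\hat v\le\eps M\to0$, the mean change of the second term is
\[
 -\frac{\eps^2}2\Big[f''(\eps q+\eps)\sigma_A^2(1-\E[\zeta])+\big(f''(\eps q+\eps)-f''(\eps q)\big)\sigma_S^2\hat v\Big]=-\frac{\eps^2}2\sigma_A^2f''(\eps q)+o(\eps^2).
\]
Thus $\|\cJ_eF\|=o(\eps^2)$. A departure subtracts $\eps(1-(T_S\wedge M))$ from $z$ and $\eps$ from $\eps q$. The same computation, with $A,\hat u$ and $S,\hat v$ interchanged, gives $\|\cJ_dF\|=o(\eps^2)$. Hence, by Lemma~\ref{lem:BAR},
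\begin{equation}
\label{eq:HF}
 \E[\cH F(X^{(n)})]=o(\eps^2).
\end{equation}

\emph{Motion between jumps.} The variables $\hat u$ and $\hat v$ decrease at rates $\lambda^{(n)}(q)1(u\le M)$ and $\mu^{(n)}(q)1(v\le M)$. Dropping the indicators changes each rate by at most $r(q,u,v)$. Therefore $\cH F=\eps^2Q+O(\eps)\,r$, where
\[
 Q(q,u,v)=\frac{\lambda^{(n)}(q)-\mu^{(n)}(q)}{\eps}f'(z)+\frac{\lambda^{(n)}(q)\sigma_A^2+\mu^{(n)}(q)\sigma_S^2}2f''(\eps q).
\]
By \eqref{eq:r} and \eqref{eq:HF}, $\E[Q(X^{(n)})]\to0$.

For $q\ge1$, it follows from (2.c), (2.d), \eqref{eq:align} and $f\in\cC$ that $Q=\cA f(y_n(q))+o(1)$. For $q=0$, we have $\mu^{(n)}(0)=0$ and $z=o(1)$, so
\[
 Q=\eps^{-1}\lambda^{(n)}(0)\,(f'(0)+o(1))+O(1).
\]
This tends to $+\infty$ uniformly in $(u,v)$, because $f'(0)>0$. Hence $Q\ge\cA f(y_n(q))-o(1)$ at all states, and taking expectations completes the proof.
\end{proof}

\subsection{Computing the limiting distribution}
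\label{sec:computing}

The next lemma is deterministic.

\begin{lemma}
\label{lem:Poisson}
Let $I\subset\R_+$ be an interval, bounded or not, and let $g$ be either of the functions $\pm(1_I-\nu(I))$. For every $\delta>0$, there is an $f\in\cC$ such that $\cA f(x)\ge g(x)-\delta$ for all $x\in\R_+$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, $\int_0^\infty g(y)p(y)\,dy=0$. For $x\ge0$, define
\begin{equation}
\label{eq:w}
 w(x)=e^{-B(x)}\int_0^xg(y)p(y)\,dy=-e^{-B(x)}\int_x^\infty g(y)p(y)\,dy,
\end{equation}
and define $\phi(x)$ by
\begin{equation}
\label{eq:ODE}
 b(x)w(x)+\tfrac12\sigma^2(x)\phi(x)=g(x).
\end{equation}
Differentiating \eqref{eq:w} shows that $w'=\phi$ wherever $b$, $\sigma^2$ and $g$ are continuous, so $w(x)=\int_0^x\phi(y)\,dy$. For large $x$, $g(x)$ equals a constant $g_\infty$, and
\[
 w(x)=-\frac{2g_\infty}{\sigma_K^2}\int_x^\infty e^{\beta_K(y-x)}\,dy=\frac{g_\infty}{b_K},
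\]
so that $\phi(x)=0$. Put $\phi=0$ on $(-\infty,0)$. Then $\phi$ is bounded, has compact support, and has finitely many discontinuities.

We approximate $\phi$ from above by its classical Lipschitz envelopes
\[
 \phi_k(x)=\sup_{y\in\R}\{\phi(y)-k|x-y|\},\qquad k=1,2,\ldots.
\]
Each $\phi_k$ is $k$-Lipschitz, and $\phi\le\phi_k\le\|\phi\|$. Only points with $|y-x|\le2\|\phi\|/k$ matter in the supremum. Hence the $\phi_k$ vanish outside a common bounded interval and converge to $\phi$ at its continuity points. By dominated convergence, $\delta_k\equiv\int_0^\infty(\phi_k-\phi)(y)\,dy\to0$.

Take $f$ with $f'(x)=k^{-1}+\int_0^x\phi_k(y)\,dy$. Then $f\in\cC$, and on $\R_+$ we have $f''\ge\phi$ and $|f'-w|\le k^{-1}+\delta_k$. By \eqref{eq:ODE}, $\cA f\ge g-\|b\|(k^{-1}+\delta_k)$ at every point of $\R_+$. It remains to take $k$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}]
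Lemmas~\ref{lem:ineq} and \ref{lem:Poisson} give $\limsup_n\E[g(Y^{(n)})]\le\delta$ for every $\delta>0$ and for both signs of $g$. That is,
\[
 \PP[Y^{(n)}\in I]\to\nu(I)\qquad\text{for every interval }I\subset\R_+ .
\]
Taking $I=[0,x]$ shows that the distribution of $Y^{(n)}$ converges weakly to $\nu$. By \eqref{eq:align}, the events $\{L^{(n)}\in S^{(n)}_i\}$ and $\{Y^{(n)}\in S_i\}$ coincide. So $I=S_i$ gives $d^{(n)}_i\to d_i>0$, and $I=[0,x]\cap S_i$ gives
\[
 \PP[Y^{(n)}\le x\mid L^{(n)}\in S^{(n)}_i]\to\nu([0,x]\cap S_i)/d_i=\nu_i([0,x]),\qquad x\ge0 .
\]
Again by \eqref{eq:align}, $|Y^{(n)}-\eps L^{(n)}|$ is bounded by a constant that tends to $0$. Hence $\nu^{(n)}\Rightarrow\nu$ and $\nu^{(n)}_i\Rightarrow\nu_i$.
\end{proof}

\section{Concluding remarks}
\label{sec:concluding}

The proof of Theorem~\ref{thr:main} is now complete. Since the test function \eqref{eq:F} does not involve the speeds, the argument also applies to the state-dependent queue of \cite{KMS26}. This is the model of Section~\ref{sec:model} with arbitrary positive speeds $\lambda^{(n)}(q)$ and $\mu^{(n)}(q)$, except that $\mu^{(n)}(0)=0$. We replace (2.c)--(2.f) by the following conditions.
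\begin{itemize}
\item[(5.a)] The speeds are bounded uniformly in $n$ and $q$, and $\inf_n\lambda^{(n)}(0)>0$.
\item[(5.b)] There are bounded functions $b$ and $\sigma^2$ on $\R_+$, with finitely many discontinuities in each bounded interval and with $\inf_x\sigma^2(x)>0$, such that, uniformly in $q\ge1$,
\begin{align*}
 n^{1/2}(\lambda^{(n)}(q)-\mu^{(n)}(q))-b(n^{-1/2}q)&\to0,\\
 \lambda^{(n)}(q)\sigma_A^2+\mu^{(n)}(q)\sigma_S^2-\sigma^2(n^{-1/2}q)&\to0 .
\end{align*}
\item[(5.c)] $\limsup_{x\to\infty}b(x)<0$, and $X^{(n)}(\cdot)$ has a stationary distribution for each $n$.
\end{itemize}

\begin{proposition}
\label{pro:general}
Under (2.a), (2.b) and (5.a)--(5.c), $\nu^{(n)}$ converges weakly to the distribution $\nu$ with density \eqref{eq:h}.
\end{proposition}

\begin{proof}
Put $y_n(q)=\eps q$. Lemmas~\ref{lem:BAR} and \ref{lem:ineq} hold with the same proofs, using (5.a) and (5.b) in place of (2.c)--(2.e). Choose $\gamma,x_0>0$ such that $b\le-\gamma$ on $[x_0,\infty)$. Let $\psi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $a\ge2x_0$, take $f\in\cC$ with $f'(x)=a^{-1}-\psi(x/a)$. Then $\cA f\ge\gamma1_{(a,\infty)}-C/a$, where $C=\|b\|+\|\sigma^2\|\|\psi'\|$. By Lemma~\ref{lem:ineq},
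\begin{equation}
\label{eq:tight}
 \limsup_{n\to\infty}\PP[Y^{(n)}>a]\le C/(\gamma a).
\end{equation}

Now define $g$, $w$ and $\phi$ as in Lemma~\ref{lem:Poisson} and its proof. For $y\ge x\ge x_0$, we have $B(y)-B(x)\le-2\gamma(y-x)/\|\sigma^2\|$. Hence $p$ is integrable, and $w$ and $\phi$ are bounded by \eqref{eq:w} and \eqref{eq:ODE}. Apply the envelope construction to $\phi1_{[0,a]}$, whose integral over $[0,x]$ is $w(x\wedge a)$. For each $\delta>0$, this gives an $f\in\cC$ with
\[
 \cA f\ge g-\delta-(1+\|b\|\|w\|)1_{(a,\infty)}\qquad\text{on }\R_+ .
\]
Use Lemma~\ref{lem:ineq} and \eqref{eq:tight}, and let $\delta\to0$ and $a\to\infty$. We obtain $\limsup_n\E[g(Y^{(n)})]\le0$ for both signs of $g$. Thus $\nu^{(n)}(I)\to\nu(I)$ for every interval $I$.
\end{proof}

It is conjectured in \cite{KMS26} that the density condition can be removed from Theorem~3.2 there, which characterizes convergence to the closed form limit by a negative drift at infinity. Proposition~\ref{pro:general} shows that a negative drift suffices without that condition, and with finite variances in place of finite third moments. We do not address the necessity part.

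\end{document}
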